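\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\def\trace{\mathop{\mathrm{trace}}}
\def\ph{\mathop{\mathrm{ph}}}
\def\pf{\mathop{\mathrm{Pf}}}
\def\E{\mathbb{E}}
\def\tO{\widetilde{O}}
\def\tU{\widetilde{U}}

\begin{document}
\title{Determinants with Their Phase from Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized algorithm is given that computes the determinant of a
non-singular complex matrix $M$ of order $n$, phase included, to relative
error $\epsilon$ from products of $M$ and $M^*$ with vectors.
Suppose that $\|M\|\leq 1$ and that two bounds are supplied: $\kappa$ for
$\|M^{-1}\|$, and $\nu\geq n$ for the sum of the reciprocals of all but the
$r$ smallest singular values. Up to powers of $\log(\kappa\nu/\epsilon)$,
the algorithm performs $\nu$ products and stores $n+r^2$ numbers.
All computations use $O(\log(\kappa\nu/\epsilon))$ bits, and the eigenvalues
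may surround the origin. The same holds for Pfaffians of skew-symmetric
matrices.

If $M$ has $O(n)$ non-zeros, $\kappa$ and $1/\epsilon$ are polynomial in $n$,
and $\nu$ is nearly linear in $n$ for some $r=O(\sqrt n)$, then the algorithm
takes nearly quadratic time and nearly linear space, both counted in bits.
No algorithm that sees $M$ only through products can use fewer than $n$ of
them, even for unitary matrices. For a lattice model of neutron matter with
a contact interaction, sampled from the phase-quenched ensemble, the expected
sum of all reciprocal singular values is shown to be $O(n\log n)$ at every
temperature.
\end{abstract}

\section{Introduction}\label{s_intro}
We compute the determinant of a non-Hermitian matrix, including its sign
or phase, from matrix-vector products in floating point arithmetic.

The problem arises in lattice simulations of nuclear matter \cite{LI03},
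where determinants are complex and triangular factors take too much space.
Ipsen and Lee \cite{IL11} split $M=M_0+M_E$ and expand
$\trace(\log(I+M_0^{-1}M_E))$. Their expansion retains the phase, but their
error bounds need the spectral radius of $M_0^{-1}M_E$ to be less than one.
They also note that Monte Carlo and quadrature methods tend to lose the sign
for non-Hermitian matrices. Such methods \cite{BFG96,HMS15} work with $M^*M$,
which determines only $|\det(M)|$. Analytic continuation recovers the phase
for well-conditioned matrices that are Hermitian or Hurwitz stable
\cite{BEM19}. For matrices of order $n$ whose eigenvalues surround the origin,
the best bound in nearly linear space that we know of comes from exact
computation. It runs Wiedemann's method \cite{Wie86} modulo about $n$ primes,
and so needs about $n^2$ matrix-vector products.

We show that the phase can be retained wherever the eigenvalues lie. The cost
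depends only on the singular values $\sigma_1\geq\cdots\geq\sigma_n>0$,
for which bounds must be supplied. For any $0\leq r<n$, and up to powers of
$\log(n\sigma_1/(\sigma_n\epsilon))$, a relative error $\epsilon$ requires
$$n+\sum_{j=1}^{n-r}\frac{\sigma_1}{\sigma_j}\quad\mbox{products}
\qquad\mbox{and}\qquad n+r^2\quad\mbox{bits of storage}.$$
The number of products is nearly linear in $n$ when the singular values have
bounded density at zero, although the condition number can then be of order
$n$. A further $\sqrt n$ singular values can be much smaller, since they enter
only through the logarithms.

There are two steps. If $B+B^*$ is positive semi-definite, then random rank-one
updates lead from $B$ to a matrix for which the expansion in \cite{IL11}
converges. Each update costs one linear system, and the condition number
of the $k$th system has a bound proportional to $1/k$.
For general $M$ with unitary polar factor $U$, and $|z|=1$, we use
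\begin{equation}\label{e_phase}
\frac{\det(M)}{|\det(M)|}=\det(U)=
z^{-n}\,\frac{\det(I+zU)}{\overline{\det(I+zU)}}.
\end{equation}
This follows from $I+zU=zU(I+zU)^*$ whenever $I+zU$ is non-singular.
Products with $U$ are too expensive. We therefore obtain the phase of
$\det(I+zU)$ from a slightly larger matrix, which is affine in $M$ and $M^*$
and to which the first step applies.

\subsection*{Overview}
The algorithm is derived in \S\ref{s_main}. We treat accretive matrices
(\S\ref{s_acc}), embed a general matrix in an accretive one (\S\ref{s_embed}),
and obtain the main result, Theorem~\ref{t_main} (\S\ref{s_general}).
It extends to Pfaffians (\S\ref{s_pf}). A lower bound and a comparison with
other methods follow in \S\ref{s_comp}. In \S\ref{s_app} we prove the required
singular value bound for a model of neutron matter.

\subsection*{Notation}
The two-norm, Frobenius norm and trace norm are $\|\cdot\|$, $\|\cdot\|_F$ and
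$\|\cdot\|_*$. The phase of a scalar $w\neq 0$ is $\ph(w)\equiv w/|w|$.
A matrix $B$ is \textit{accretive} if $B+B^*$ is positive semi-definite.
For non-singular $M$ of order $n$ set
$$\nu_r(M)\equiv\sum_{j\leq n-r}\frac{1}{\sigma_j(M)}
=\min_{\mathrm{rank}(Y)\leq r}\|M^{-1}-Y\|_*.$$
We say that $M$ \textit{has bounds} $(\kappa,\nu,r)$ if
$$\|M\|\leq 1,\qquad \|M^{-1}\|\leq\kappa,\qquad \nu_r(M)\leq\nu,\qquad
0\leq r\leq n\leq\nu.$$
The bounds and a tolerance $0<\epsilon\leq 1/2$ are part of the input. We write
$\ell\equiv\lceil\log_2(\kappa\nu/\epsilon)\rceil$, and $\tO$ hides a fixed power
of $\ell$. Arithmetic is in floating point with $O(\ell)$ bits and unit
roundoff $u=2^{-c\ell}$, where $c$ is a sufficiently large absolute constant.
A \textit{product} with $M$ returns $My$ or $M^*y$, for a given vector $y$,
with an arbitrary error of norm at most $u\|y\|$.

\section{Determinants from Products}\label{s_main}
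We derive the algorithm and bound its error, cost and storage.

\subsection{Accretive Matrices}\label{s_acc}
We factor the determinant of an accretive matrix into terms that are cheap
to compute.

Let $B$ be accretive with bounds $(\kappa,\nu,r)$, and let its order $N$ be a
power of two. Multiply the rows of the $\pm1$ Walsh--Hadamard matrix by
independent random signs, and call the resulting columns $h_1,\ldots,h_N$.
Each $h_i$ has independent random signs as entries, and
$\frac1N\sum_i h_ih_i^T=I$. This device is taken from \cite{AC09}. Set
$$g\equiv 6\ln(40\nu),\qquad T\equiv\lceil 44\nu g^2\rceil,\qquad
K\equiv 4T,\qquad k_0\equiv\max\{1,\lceil rT/\nu\rceil\}\leq T.$$
Draw $x_1,\ldots,x_K$ independently and uniformly from $h_1,\ldots,h_N$, and
define
$$W_k\equiv\frac1T\sum_{j=1}^k x_jx_j^T,\qquad B_k\equiv B+W_k.$$
For small $k$ the matrix $W_k$ has low rank and is far from its mean $(k/T)I$.
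Nevertheless it improves the conditioning of $B$ almost as much as its mean is
guaranteed to.

We need two inequalities of Tropp \cite[Theorems 1.5 and 1.6]{Tro12}.
If $Q$ has order $N$ and $h$ is a vector of independent random signs, then
\begin{equation}\label{e_rad}
\Pr\{\|Qh\|\geq t\}\leq (N+1)\,e^{-t^2/(2\|Q\|_F^2)}.
\end{equation}
If $Y_j$ are independent matrices of order $N$ with $\E Y_j=0$ and
$\|Y_j\|\leq L$, and if $\sum_j\E Y_jY_j^*$ and $\sum_j\E Y_j^*Y_j$ have norm
at most $v$, then
\begin{equation}\label{e_bern}
\Pr\Big\{\Big\|\sum_jY_j\Big\|\geq t\Big\}\leq
2N\exp\left(-\frac{t^2/2}{v+Lt/3}\right).
\end{equation}

\begin{lemma}\label{l_path}
With probability at least $19/20$ we have $\|W_K-4I\|\leq 1$ and
$$\|B_k^{-1}\|\leq \frac{2T}{k},\qquad
\frac1T\,|x_k^TB_k^{-1}x_k|\leq\frac12,\qquad k_0\leq k\leq K.$$
\end{lemma}

\begin{proof}
Fix $k\geq k_0$, and set $\eta\equiv k/T$ and $R\equiv(B+\eta I)^{-1}$.
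Since $B$ is accretive, $\|(B+\eta I)y\|^2\geq\|By\|^2+\eta^2\|y\|^2$
for all $y$. Hence $\sigma_j(B+\eta I)\geq\max\{\sigma_j(B),\eta\}$, and
$$\|R\|\leq 1/\eta,\qquad \|R\|_*\leq \nu+r/\eta\leq 2\nu.$$
Splitting the singular values of $R$ evenly gives a factorization $R=PQ$ with
$\|P\|^2=\|Q\|^2\leq 1/\eta$ and $\|P\|_F^2=\|Q\|_F^2\leq 2\nu$.
The factors are not random, and
\begin{equation}\label{e_fact}
B_k=Q^{-1}(I+S)P^{-1},\qquad\mathrm{where}\quad S\equiv Q(W_k-\eta I)P.
\end{equation}

Let $\Lambda\equiv 4\nu g$, so that $T\geq 11\Lambda g$. By (\ref{e_rad}),
except with probability $2KN(N+1)e^{-g}$, we have
$\|Qh_i\|^2\leq\Lambda$ and $\|P^*h_i\|^2\leq\Lambda$ for all $i$ and all
$k\geq k_0$. Fix signs for which this holds. Then
$S=\sum_{j\leq k}(Z_j-\E Z_j)$, where the matrices
$Z_j\equiv Qx_jx_j^TP/T$ are independent and satisfy
$$\|Z_j\|\leq\frac{\Lambda}{T},\qquad
\E Z_jZ_j^*\preceq\frac{\Lambda}{T^2}\,QQ^*,\qquad
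\E Z_j^*Z_j\preceq\frac{\Lambda}{T^2}\,P^*P.$$
Centering does not increase these second moments. So (\ref{e_bern}) applies with
$L=2\Lambda/T$ and $v=k\Lambda/(\eta T^2)=\Lambda/T$, and gives
$$\Pr\{\|S\|\geq 1/2\}\leq 2Ne^{-3T/(32\Lambda)}\leq 2Ne^{-g}.$$
If $\|S\|\leq 1/2$ then (\ref{e_fact}) implies $\|B_k^{-1}\|\leq 2/\eta$ and
$|x_k^TB_k^{-1}x_k|\leq 2\Lambda\leq T/2$.

For $W_K-4I=\sum_{j\leq K}(x_jx_j^T-I)/T$ use (\ref{e_bern}) with $L=N/T$ and
$v=4N/T$. The norm exceeds one with probability at most
$2Ne^{-3T/(26N)}\leq 2Ne^{-g}$.

The failure probabilities add up to at most
$26TN^2e^{-g}\leq 1170\,\nu^3g^2e^{-g}$. This is less than $1/20$, because
$g^2e^{-g/2}\leq 2.2$ and $e^{-g/2}=(40\nu)^{-3}$.
\end{proof}

Systems with $B_k$ are solved by the second order Richardson method
\cite{GV61} for the normal equations. We include its standard analysis in
order to account for rounding errors.

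\begin{lemma}\label{l_solve}
Let $Xy=x$, where the singular values of $X$ lie in $[\alpha,\beta]$ and
$0<\alpha<\beta$. Set $\theta\equiv(\beta-\alpha)/(\beta+\alpha)$.
If $y_{-1}=y_0=0$ and
$$y_{p+1}=y_p+\frac{4}{(\alpha+\beta)^2}X^*(x-Xy_p)
+\theta^2(y_p-y_{p-1})+f_p,$$
then
$\|y_p-y\|\leq(2p+1)\theta^p\|y\|+(1-\theta)^{-2}\max_{j<p}\|f_j\|$.
\end{lemma}

\begin{proof}
Define $Y$ by $2\theta Y=(1+\theta^2)I-4X^*X/(\alpha+\beta)^2$.
It is Hermitian with $\|Y\|\leq 1$. The errors $e_p\equiv y_p-y$ satisfy
$e_{p+1}=2\theta Ye_p-\theta^2e_{p-1}+f_p$. Let $\Phi_p$ be $\theta^p$ times the
$p$th Chebyshev polynomial of the second kind evaluated at $Y$, with
$\Phi_{-1}=0$. Then
$$e_p=\Phi_pe_0-\theta^2\Phi_{p-1}e_{-1}+\sum_{j<p}\Phi_{p-1-j}f_j,$$
and the bound follows from $\|\Phi_p\|\leq(p+1)\theta^p$.
\end{proof}

\begin{theorem}\label{t_acc}
Let $B$ be accretive of order $N$ with bounds $(\kappa,\nu,r)$.
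A randomized algorithm computes $\det(B)$ to relative error $\epsilon$ with
probability at least $19/20$. It performs $O(\nu\ell^4)$ products with $B$ and
$O(N\nu\ell^5+r^3\ell^6)$ further operations, and it stores $O(N+r^2\ell^4)$
numbers.
\end{theorem}

\begin{proof}
After appending an identity block and doubling $\nu$ we can assume that $N$ is
a power of two. Suppose the conclusions of Lemma~\ref{l_path} hold. Then
$\|W_k\|\leq 5$ and $\|B_k\|\leq 6$ for all $k$.
With $X\equiv T^{-1/2}(x_1\ \cdots\ x_{k_0})$, the formula for determinants
of low rank updates gives the exact factorization
\begin{equation}\label{e_prod}
\det(B)=\det(G)\,\det(B_K)\prod_{k=k_0+1}^K\pi_k,
\end{equation}
where
$$G\equiv I-X^TB_{k_0}^{-1}X,\qquad \pi_k\equiv 1-\frac1T\,x_k^TB_k^{-1}x_k.$$
We compute the factors as $k$ increases, drawing $x_k$ when it is needed.
The matrix $W_k$ is represented by the signs and by $N$ counters, which record
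how often each $h_i$ has been drawn. Multiplication by $W_k$ takes two fast
Hadamard transforms, hence $O(N\ell)$ operations.

\textit{Linear systems.}
There are $k_0$ systems with $B_{k_0}$, and one with each later $B_k$.
Apply Lemma~\ref{l_solve} with $\alpha=k/(2T)$ and $\beta=6$, so that
$1-\theta\geq k/(8T)$. The numbers $N$, $T$, $\kappa$, $1/\epsilon$ and the norms
of the exact solutions are at most $2^{O(\ell)}$. Inexact products and rounding
contribute $\|f_p\|\leq 2^{O(\ell)}u\,(1+\|y_p\|+\|y_{p-1}\|)$.
For large $c$, Lemma~\ref{l_solve} and induction on $p$ show that all iterates
have norm at most $2^{O(\ell)}$, with a constant independent of $c$.
Hence for any constant $c'$, if $c$ is large enough, $O(\ell T/k)$ steps
reduce the error to $2^{-c'\ell}$. The total number of steps is
$$O\Big(\ell T+\sum_{k\leq K}\frac{\ell T}{k}\Big)=O(\ell^2T)=O(\nu\ell^4).$$

\textit{The factors $\pi_k$.}
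Since $|\pi_k|\geq 1/2$, for large $c'$ their product is obtained to relative
error $\epsilon/6$.

\textit{The factor $\det(G)$.}
The order of $G$ is $k_0=O(1+r\ell^2)$. Each column is formed from one solution
and one Hadamard transform. We have $\|G\|\leq 1+10T$. Moreover
$G^{-1}=I+X^TB^{-1}X$, so $\|G^{-1}\|\leq 1+5\kappa$.
A perturbation of norm $\xi$ changes $\det(G)$ by a relative amount of at most
$(1+\xi\|G^{-1}\|)^{k_0}-1$. Householder QR is backward stable
\cite[Theorem 19.4]{Hig02}. For large $c'$ and $c$ it therefore gives $\det(G)$
to relative error $\epsilon/6$, with $O(k_0^3)$ operations and $O(k_0^2)$
storage.

\textit{The factor $\det(B_K)$.}
Write $B_K=4(I+Y)$, where $\|Y\|\leq 1/2$. The expansion in
\cite[\S2.2]{IL11} now converges,
$$\ln(\det(B_K))=N\ln 4+\sum_{p=1}^{\infty}\frac{(-1)^{p-1}}{p}\trace(Y^p),$$
and truncation after $m$ terms causes an error of at most $N2^{-m}$.
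Take $m=O(\ell)$ and accumulate the traces from one canonical vector at a time.
Multiplication by $Y$ does not amplify errors. This gives $\det(B_K)$ to
relative error $\epsilon/6$ from $O(N\ell)$ products.

The three relative errors combine to less than $\epsilon$.
\end{proof}

If $B_k$ were replaced by its mean, then $\sum_k(1-\pi_k)$ would be a
Hutchinson estimate \cite{Hut90} of an integral of $\trace((B+\eta I)^{-1})$.
In (\ref{e_prod}) the probing vectors are also added to the matrix, and this
removes the statistical error. Randomness serves only to keep the linear
systems well-conditioned.

\subsection{An Accretive Embedding}\label{s_embed}
We construct an accretive matrix whose determinant has nearly the same phase as
$\det(I+zU)$, and whose singular values are nearly as good as those of $M$.

Let $M$ have order $n$, bounds $(\kappa,\nu,r)$, singular values $\sigma_j$,
and polar factor $U\equiv(MM^*)^{-1/2}M$. Set $s\equiv\ell+3$ and
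$q\equiv\ell s$. Let $a_1,\ldots,a_q$ be the numbers
$1,2^{-1},\ldots,2^{1-\ell}$, each repeated $s$ times. Let $b$ be the vector
with entries $\sqrt{2a_j}$, and let $C$ be the lower triangular matrix with
$$C+C^T=bb^T.$$
The diagonal entries of $C$ are the $a_j$. For $|z|=1$ define the matrix of
order $2qn$
\begin{equation}\label{e_A}
A_z\equiv A_0+zE_1E_2^*,\qquad
A_0\equiv\begin{pmatrix}C\otimes I& I\otimes M^*\\
-I\otimes M& C^T\otimes I\end{pmatrix},
\end{equation}
where
$$E_1\equiv\begin{pmatrix}b\otimes I\\0\end{pmatrix},\qquad
E_2\equiv\begin{pmatrix}0\\ b\otimes I\end{pmatrix}.$$
A product with $A_z$ takes $2q$ products with $M$ and, with running sums for
$C$, another $O(qn)$ operations.

The construction is suggested by physics. One can view $A_z$ as a Dirac
operator on a half line, with mass matrix $M$ and boundary condition $z$.
Goldstone and Wilczek \cite{GW81} found that the phase of a Dirac mass appears
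as a fractional charge. Domain wall fermions \cite{Kap92,Chiu03} use an extra
dimension to realize a rational approximation of the sign function.
The rational approximation below is of Newman's type \cite{New64}.

\begin{lemma}\label{l_embed}
The matrix $A_z$ is accretive, $\|A_z\|\leq 8s+1$, and
$$\det(A_z)=\det(A_0)\det(I+z\tU),\qquad \det(A_0)>0,$$
where $\tU\equiv E_2^*A_0^{-1}E_1$ satisfies $\|\tU-U\|\leq\epsilon/(800n^2)$.
\end{lemma}

\begin{proof}
We have $A_z+A_z^*=(zE_1+E_2)(zE_1+E_2)^*$. The entries of $C$ lie between
zero and those of $bb^T$, so $\|C\|\leq\|b\|^2\leq 4s$. This gives the bound on
$\|A_z\|$.

The diagonal blocks of $A_0$ commute with the off-diagonal blocks. Hence
$\det(A_0)=\det(CC^T\otimes I+I\otimes MM^*)>0$, and
\begin{equation}\label{e_gram}
\begin{aligned}
A_0^*A_0&=(C^TC\otimes I+I\otimes M^*M)\oplus(CC^T\otimes I+I\otimes MM^*),\\
A_0A_0^*&=(CC^T\otimes I+I\otimes M^*M)\oplus(C^TC\otimes I+I\otimes MM^*).
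\end{aligned}
\end{equation}
The expression for $\det(A_z)$ is the formula for a low rank update.
From $A_0^{-1}=(A_0^*A_0)^{-1}A_0^*$ we get
$$\tU=f(MM^*)M,\qquad\mathrm{where}\quad f(t)\equiv b^T(CC^T+tI)^{-1}b.$$
Thus $\|\tU-U\|=\max_j|1-\sigma_jf(\sigma_j^2)|$.

For $\sigma>0$ we have
$(C\pm\sigma I)(C\pm\sigma I)^T=CC^T+\sigma^2I\pm\sigma bb^T$.
Taking determinants gives
$$\prod_{j=1}^q(a_j\pm\sigma)^2=
\det(CC^T+\sigma^2I)\,\big(1\pm\sigma f(\sigma^2)\big).$$
Therefore
\begin{equation}\label{e_f}
0\leq\sigma f(\sigma^2)\leq 1,\qquad
1-\sigma f(\sigma^2)\leq
2\prod_{j=1}^q\left(\frac{a_j-\sigma}{a_j+\sigma}\right)^2.
\end{equation}
If $1/\kappa\leq\sigma\leq 1$ then $s$ of the $a_j$ lie in $[\sigma,2\sigma)$,
so the last bound is at most $2\cdot 9^{-s}$. Finally,
$9^s\geq 729\,(n/\epsilon)^3\geq 1600\,n^2/\epsilon$.
\end{proof}

For a particular $z$ the matrix $A_z$ can be nearly singular.
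A random $z$ avoids this.

\begin{lemma}\label{l_z}
Let $z$ be uniformly distributed on the unit circle. With probability at least
$19/20$ the matrices $I+zU$ and $A_z$ are non-singular, and
$$\left|\frac{\det(I+z\tU)}{\det(I+zU)}-1\right|\leq\frac{\epsilon}{39},\qquad
\|A_z^{-1}\|\leq 41n\kappa,$$
$$\nu_{(2q+2)r}(A_z)\leq\big(2q+21+20\ln(40n)\big)\,\nu.$$
\end{lemma}

\begin{proof}
By (\ref{e_gram}) the singular values of $A_0$ are the numbers
$(\sigma_i(C)^2+\sigma_j^2)^{1/2}$, each taken twice. Hence
$\|A_0^{-1}\|\leq\kappa$ and $\nu_{2qr}(A_0)\leq 2q\nu$.

Set $F_1\equiv A_0^{-1}E_1$ and $F_2\equiv (A_0^*)^{-1}E_2$. By (\ref{e_gram}),
$F_1^*F_1=f(M^*M)$ and $F_2^*F_2=f(MM^*)$. So the squared singular values of
each $F_i$ are $f(\sigma_j^2)$, and by (\ref{e_f}) these are at most
$1/\sigma_j$. In particular $\|F_i\|^2\leq\kappa$. Dropping the singular values
with $j>n-r$ gives matrices $\hat F_i$, independent of $z$, with
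$$\mathrm{rank}(F_i-\hat F_i)\leq r,\qquad \|\hat F_i\|_F^2\leq\nu.$$

Let $U=\sum_j\lambda_jv_jv_j^*$ with orthonormal $v_j$. Define
$d_j\equiv|1+z\lambda_j|$ and $w_j\equiv\|\hat F_1v_j\|\,\|\hat F_2v_j\|$.
The Cauchy--Schwarz inequality gives $\sum_jw_j\leq\nu$.
The angle $\varphi$ between $z\lambda_j$ and $-1$ is uniform on $[0,\pi]$, and
$d_j=2\sin(\varphi/2)\geq 2\varphi/\pi$. Hence $\Pr\{d_j\leq t\}\leq t/2$, and
$$\E\min\{1/d_j,\,20n\}\leq\int_0^{20n}\min\Big\{1,\frac{1}{2t}\Big\}\,dt
=\frac{1+\ln(40n)}{2}.$$
Some $d_j$ is less than $1/(20n)$ with probability at most $1/40$.
By Markov's inequality, $\sum_jw_j\min\{1/d_j,20n\}$ exceeds
$20\nu(1+\ln(40n))$ with probability at most $1/40$.
Suppose neither event occurs. Then $\|(I+zU)^{-1}\|\leq 20n$ and
\begin{equation}\label{e_nuc}
\|\hat F_1(I+zU)^{-1}\hat F_2^*\|_*\leq\sum_j\frac{w_j}{d_j}
\leq 20\nu\,(1+\ln(40n)).
\end{equation}

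By Lemma~\ref{l_embed}, $I+z\tU=(I+zU)(I+Y)$ with $\|Y\|\leq\epsilon/(40n)$.
The first bound follows from
$|\det(I+Y)-1|\leq e^{\epsilon/40}-1\leq\epsilon/39$. We also get
$$\|(I+z\tU)^{-1}\|\leq 40n,\qquad
\|(I+z\tU)^{-1}-(I+zU)^{-1}\|\leq 800n^2\|\tU-U\|\leq 1.$$
So replacing $U$ by $\tU$ increases the left side of (\ref{e_nuc}) by at most
$\|\hat F_1\|_F\|\hat F_2\|_F\leq\nu$. The Woodbury formula
$$A_z^{-1}=A_0^{-1}-zF_1(I+z\tU)^{-1}F_2^*$$
gives the second bound. Replacing $F_1$ and $F_2$ by $\hat F_1$ and $\hat F_2$
changes the last term by a matrix of rank at most $2r$. Together with the bound
on $\nu_{2qr}(A_0)$ this gives the third bound.
\end{proof}

\subsection{General Matrices}\label{s_general}
We combine the two steps.

\begin{theorem}\label{t_main}
Let $M$ be a complex matrix of order $n$ with bounds $(\kappa,\nu,r)$, and let
$0<\epsilon\leq 1/2$. A randomized algorithm returns a number $\Delta$ such
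that, with probability at least $3/4$,
$$|\Delta-\det(M)|\leq\epsilon\,|\det(M)|.$$
It performs $\tO(\nu)$ products with $M$ and $\tO(n\nu+r^3)$ further
operations, and it stores $\tO(n+r^2)$ numbers. All numbers have
$O(\log(\kappa\nu/\epsilon))$ bits.
\end{theorem}

\begin{proof}
Draw $z$ uniformly from the unit circle. Only its leading $O(\ell)$ bits are
generated, and the remainder counts as rounding error.
Apply Theorem~\ref{t_acc} with tolerance $\epsilon/20$ to the accretive matrices
$$B'\equiv\begin{pmatrix}0&M^*\\-M&0\end{pmatrix}
\qquad\mathrm{and}\qquad B''\equiv\frac{A_z}{8s+1}.$$
Call the results $\Delta'$ and $\Delta''$, and return
$$\Delta\equiv z^{-n}\,\ph(\Delta'')^2\,|\Delta'|^{1/2}.$$

The matrix $B'$ has bounds $(\kappa,2\nu,2r)$ and determinant $|\det(M)|^2$.
On the event of Lemma~\ref{l_z}, the matrix $B''$ has order $O(n\ell^2)$ and
explicit bounds of size $(O(n\kappa\ell),O(\nu\ell^3),O(r\ell^2))$, where the
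third is capped at the order. The parameter $\ell$ of both calls is within a
constant factor of the present one. Thus Theorem~\ref{t_acc} requires
$O(\nu\ell^9)$ products with $M$, $O(n\nu\ell^{10}+r^3\ell^{12})$ further
operations, and storage for $O(n\ell^2+r^2\ell^8)$ numbers.

With probability at least $17/20$, the event of Lemma~\ref{l_z} occurs and both
calls succeed. By Lemmas \ref{l_embed} and \ref{l_z}, $\Delta''$ is then a
positive multiple of $(1+\xi)\det(I+zU)$ with $|\xi|\leq\epsilon/12$. Since
$|\ph(1+\xi)-1|\leq 2|\xi|$,
\begin{equation}\label{e_half}
|\ph(\Delta'')-\ph(\det(I+zU))|\leq\epsilon/6.
\end{equation}
By (\ref{e_phase}), $\ph(\Delta)$ is within $\epsilon/3$ of $\ph(\det(M))$.
The modulus $|\Delta|$ has relative error at most $\epsilon/20$.
The total relative error is below $\epsilon/2$, which leaves room for rounding
in the formula for $\Delta$.
\end{proof}

For real $M$, the real part of a successful $\Delta$ has exactly the sign of
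$\det(M)$. The failure probability drops to $\delta$ if we make
$O(\log(1/\delta))$ runs with tolerance $\epsilon/2$ and take medians of real
and imaginary parts.

\begin{corollary}\label{c_sparse}
Let $M$ be a non-singular matrix of order $n$ with $m$ non-zeros and
$\|M\|\leq1$. Suppose that $\|M^{-1}\|$ and $1/\epsilon$ are bounded by a given
polynomial in $n$, and that for a given constant $a\geq 1$
\begin{equation}\label{e_density}
\#\{j:\sigma_j(M)\leq t\}\leq\sqrt n+a\,n\,t,\qquad t>0.
\end{equation}
Then $\det(M)$ can be computed to relative error $\epsilon$, with probability
at least $3/4$, in $\tO(mn)$ bit operations and $\tO(n)$ bits of work space.
\end{corollary}

\begin{proof}
Take $r=\lceil\sqrt n\,\rceil$. By (\ref{e_density}) the $(r+i)$th smallest
singular value is at least $i/(an)$, so we can take $\nu=an(1+\ln n)$.
A product costs $\tO(m)$ bit operations.
\end{proof}

The embedding is what makes this bound possible. The matrix $I+zU$ is already
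accretive, but a polynomial iteration for one product with $U$ needs about
$\kappa$ products with $M$. That route would cost about $n\kappa$ products,
which is $n^2$ for $\sigma_j=1-(j-1)/n$.

\subsection{Skew-Symmetric Matrices}\label{s_pf}
For these matrices the algorithm also finds the Pfaffian, which the determinant
fixes only up to sign. Pfaffian phases are needed in lattice supersymmetry, where
they have been computed by elimination with cubic time and quadratic
storage \cite{SD15}.

\begin{theorem}\label{t_pf}
If, in addition to the assumptions of Theorem~\ref{t_main}, $M^T=-M$, then its
conclusions hold with $\pf(M)$ in place of $\det(M)$.
\end{theorem}

\begin{proof}
Since $(M^*M)^T=MM^*$, the matrices $M(M^*M)^{-t/2}$, $0\leq t\leq 1$, are
skew-symmetric. Their determinants all have the same phase. By continuity so do
their Pfaffians, and therefore $\pf(M)=|\det(M)|^{1/2}\pf(U)$.

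Let $J$ be block diagonal with blocks
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
Then $\pf(J)=1$ and $\pf(J+tzU)^2=\det(I+tzJ^TU)$. Because $zJ^TU$ is unitary,
$\pf(J+tzU)=\prod_{j=1}^{n/2}(1+t\mu_j)$ with $|\mu_j|=1$.
If $I+zJ^TU$ is non-singular, a comparison of leading coefficients gives
$$z^{n/2}\pf(U)=\prod_j\mu_j=\prod_j\ph(1+\mu_j)^2=\ph(\det(I+zJ^TU)).$$
The matrix $J^TM$ has the same singular values as $M$, and its polar factor is
$J^TU$. Run the algorithm of Theorem~\ref{t_main} on $J^TM$ and return
$z^{-n/2}\ph(\Delta'')\,|\Delta'|^{1/4}$. The error bound follows from
(\ref{e_half}).
\end{proof}

\section{Comparison with Other Methods}\label{s_comp}
We show that for $\nu=\tO(n)$ the number of products in Theorem~\ref{t_main} is
optimal up to logarithms, among algorithms that see $M$ only through products.
Then we compare time and storage.

\paragraph{Lower Bound}
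Unitary matrices have bounds $(1,n,0)$. For them the usual invariance argument
gives the following. Related bounds for quantum queries are in
\cite[\S5]{Chi26}.

\begin{theorem}\label{t_lower}
A randomized algorithm that accesses $M$ only through fewer than $n$ exact
products cannot compute $\det(M)$ to relative error $1/2$ with probability
greater than $1/6$ for all unitary $M$ of order $n$.
\end{theorem}

\begin{proof}
Fix the random choices of the algorithm, and draw $M$ from Haar measure.
Let ${\cal S}$ be the span of the arguments of all products with $M$ and the
results of all products with $M^*$. The answers determine $M$ on ${\cal S}$.
Given the answers, $M$ is a Haar distributed isometry from ${\cal S}^\perp$ onto
$(M{\cal S})^\perp$. This follows by induction. In suitable bases a new product
reveals at most one column or one row of this isometry, and what remains is
again Haar distributed.

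At the end there is a unit vector $y\perp{\cal S}$. For $|w|=1$ the conditional
distribution is invariant under $M\mapsto M(I+(w-1)yy^*)$, which multiplies the
determinant by $w$. So $\det(M)$ is still uniform on the unit circle.
A disk of radius $1/2$ covers at most one sixth of the circle.
\end{proof}

\paragraph{Zone Expansions}
The expansions in \cite{IL11} are much cheaper than Theorem~\ref{t_main} when a
few terms suffice. Good conditioning does not guarantee this, however.
The cyclic shift is unitary, yet all of its proper principal submatrices are
nilpotent. Thus every block diagonal part with at least two blocks is singular.

\paragraph{Exact Methods}
Consider an integer matrix with $O(n)$ non-zeros of $O(\log n)$ bits.
With fast matrix multiplication its determinant takes $n^{\omega+o(1)}$ bit
operations \cite{Sto05}, where $\omega$ is the matrix multiplication exponent,
and at least quadratic storage. Wiedemann's method \cite{Wie86} needs only $O(n)$
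products over a field, but the determinant can have $n$ or more bits. With
Chinese remaindering the method takes about $n^3$ bit operations in nearly linear
space; see \cite{LNY25}, and the survey \cite{KV04} on computing the sign.
Block Krylov methods solve sparse systems faster than this \cite{PV21}, but use
superlinear storage. When the scaled matrix satisfies the assumptions of
Corollary~\ref{c_sparse}, the sign and the leading $O(\log n)$ bits of the
determinant take $\tO(n^2)$ bit operations in $\tO(n)$ space.

\paragraph{Nested Dissection}
On a four-dimensional lattice with equal sides, nested dissection \cite{LRT79}
takes $O(n^{9/4})$ operations and $O(n^{3/2})$ storage. Fast matrix
multiplication brings the operation count below $n^2$ but does not reduce the
storage. Corollary~\ref{c_sparse} needs no separators.

\paragraph{Limitations}
Theorem~\ref{t_main} gains nothing if most singular values are very small,
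because then either $\nu$ or $r$ is large. The comparisons above are asymptotic.
The powers of $\ell$ have not been optimized, and we report no numerical
experiments.

\section{Application to Neutron Matter Simulations}\label{s_app}
We show that the matrices of a standard lattice model satisfy the assumptions of
Theorem~\ref{t_main} with $\nu=O(n\log n)$ and $r=0$, with probability close to
one. The model has an attractive contact interaction, as in \cite{CK04}. It does
not include the pions of \cite{LI03}.

Let the lattice have $n_s$ spatial sites and $L\geq 2$ time slices, and set
$n=n_sL$. A free particle is advanced by one time step with a Hermitian positive
semi-definite matrix $H$ of order $n_s$, where $\|H\|\leq 2$. The interaction has
strength $0\leq\gamma\leq 1$. The restrictions on $H$ and $\gamma$ hold for any
hopping, chemical potential and attraction once the time step is small enough.
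For an auxiliary field $\phi\in\{\pm1\}^{n_s\times L}$ the fermion matrix is
$$M=\begin{pmatrix}I&&&H_1\\-H_2&I&&\\&\ddots&\ddots&\\&&-H_L&I\end{pmatrix},
\qquad H_t\equiv\big(I+\gamma\,\mathrm{diag}(\phi_{1t},\ldots,\phi_{n_st})\big)H.$$
It satisfies $\|M\|\leq 5$. Two spin states give the field the weight
$\det(M)^2$. This is complex in general when $H$ is complex, for instance in a
rotating frame. One then draws $\phi$ from the \textit{phase-quenched ensemble},
with probability proportional to $|\det(M)|^2$, and needs the phase of $\det(M)$
for each sample.

\begin{theorem}\label{t_app}
For every $L$, $H$ and $\gamma$ as above, in the phase-quenched ensemble
$$\E\sum_{j=1}^n\frac{1}{\sigma_j(M)}\leq 21n+5n\ln n.$$
\end{theorem}

The proof adds a pairing source $\eta$, as in \cite{CK04}. Following the idea of
Banks and Casher \cite{BC80}, it reads off the density of small singular values
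from the response to the source.

\begin{proof}
For $\eta\geq 0$ let $Z(\eta)$ be the average of $\det(\eta^2I+M^*M)$ over
uniformly distributed $\phi$. We first show that $Z(0)>0$ and
\begin{equation}\label{e_Z}
Z(\eta)\leq e^{3\eta n}Z(0).
\end{equation}
Let $M(\alpha|\beta)$ be $M$ with rows $\alpha$ and columns $\beta$ deleted.
By the Cauchy--Binet formula,
$$\det(\eta^2I+M^*M)=\sum_{|\alpha|=|\beta|}\eta^{|\alpha|+|\beta|}\,
|\det(M(\alpha|\beta))|^2.$$
On the exterior algebra of $\mathbb{C}^{n_s}$, let $\Gamma(Y)$ be the direct sum
of all compound matrices of $Y$. Let $c_x$ be the annihilation operator of
site $x$, which is a real matrix of norm one. For a set of sites, $c$ with that
subscript denotes the ordered product. If $\alpha_t$ and $\beta_t$ are the parts
of $\alpha$ and $\beta$ in time slice $t$, then
\begin{equation}\label{e_wick}
\det(M(\alpha|\beta))=\pm\trace\Big(
c_{\beta_L}c_{\alpha_L}^*\Gamma(H_L)\cdots
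c_{\beta_1}c_{\alpha_1}^*\Gamma(H_1)\Big).
\end{equation}
This is the coherent state path integral in discrete time
\cite[\S\S1.5, 2.2]{NO88}. Indeed, inserting the coherent state resolution of the
identity between $c_{\beta_t}$ and $c_{\alpha_t}^*$ turns the trace exactly into
the Grassmann integral of $\pm\psi_\beta\bar\psi_\alpha e^{-\bar\psi M\psi}$,
which is the minor up to sign. For $|\alpha|\neq|\beta|$ the trace is zero,
because the operator changes the particle number.

Now use $|\trace(Y)|^2=\trace(Y\otimes\overline Y)$, sum (\ref{e_wick}) over all
$\alpha$ and $\beta$, and average each time slice separately. With
$D_x\equiv c_x\otimes c_x$ this gives $Z(\eta)=\trace((XVW)^L)$, where
$$X\equiv\prod_x(I+\eta D_x)\prod_x(I+\eta D_x^*),\quad
V\equiv\prod_x(I+\gamma^2D_x^*D_x),\quad
W\equiv\Gamma(H)\otimes\Gamma(\overline H).$$
The matrix $S\equiv V^{1/2}WV^{1/2}$ is positive semi-definite and fixes the
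vacuum, so $Z(0)=\trace(S^L)\geq 1$. Moreover $XVW$ is similar to $X'S$, where
$X'\equiv V^{-1/2}XV^{1/2}$. This conjugation multiplies $D_x$ by
$(1+\gamma^2)^{1/2}$ and $D_x^*$ by $(1+\gamma^2)^{-1/2}$. Hence
$\|X'\|\leq e^{3\eta n_s}$. H\"older's inequality for Schatten norms gives
$|\trace((X'S)^L)|\leq\|X'\|^L\trace(S^L)$, which is (\ref{e_Z}).

In the phase-quenched ensemble, (\ref{e_Z}) implies
$$\E\prod_j(1+\eta^2/\sigma_j^2)\leq e^{3\eta n}.$$
Each $\sigma_j\leq\eta$ contributes a factor of at least two. So Jensen's
inequality gives $\E\,\#\{j:\sigma_j\leq\eta\}\leq 3\eta n/\ln 2\leq 5\eta n$, and
$$\E\sum_j\min\{1/\sigma_j,\,n\}
=\int_0^n\E\,\#\{j:\sigma_j<1/t\}\,dt\leq n+5n\ln n.$$
The choice $\eta=1/n$ gives $\E\sum_j(n\sigma_j)^{-2}\leq e^3-1\leq 20$.
The result follows from
$1/\sigma\leq\min\{1/\sigma,n\}+n\,(n\sigma)^{-2}$.
\end{proof}

\begin{corollary}\label{c_app}
Let $H$ have $O(1)$ non-zeros per row, and let $0<\delta<1$. For all fields
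outside a set of phase-quenched probability $\delta$, the algorithm of
Theorem~\ref{t_main} computes $\det(M)$ to relative error $\epsilon$, with
probability at least $3/4$, in $\tO(n^2/\delta)$ bit operations and $\tO(n)$ bits
of space. Here $\ell=O(\log(n/(\delta\epsilon)))$.
\end{corollary}

\begin{proof}
Let $\nu=5(21n+5n\ln n)/\delta$. By Markov's inequality, $M/5$ has bounds
$(\nu,\nu,0)$ with probability at least $1-\delta$.
\end{proof}

The constants do not depend on the temperature or the density, and no condition
on a spectral radius is needed. The usual reduction to a dense matrix of order
$n_s$ takes time cubic and storage quadratic in the spatial volume \cite{Ost26}.
For fixed $L$, Corollary~\ref{c_app} lowers both exponents by one, up to
logarithms. It bounds the cost of each phase; it does not bound the number of
samples needed to average the phases.

\end{document}
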